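# Decidability and Synthesis of Inductive Invariants in the Domain of Rational Linear Congruences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranzato proved that safe inductive invariants in Karr's domain of affine equalities can be decided and synthesized for programs with affine and nondeterministic assignments and affine equality guards. His method needs the ascending chain condition. We prove decidability and synthesis for Granger's domain of linear congruences over the rationals, also called grids. This domain strictly refines Karr's, has infinite ascending chains, and is ordinarily used with a widening. Our programs may be recursive and may have polynomial assignments. Their guards and unsafe states are positive Boolean combinations of polynomial disequalities and formulae of mixed integer-rational linear arithmetic. The algorithm computes the least inductive grid invariant exactly, using decision procedures for the $p$-adic fields to accelerate infinite iterations. When assignments are affine and guards are mixed linear, the result extends to the product of grids with any finite linear template domain, such as intervals or octagons. We prove termination but give no complexity bound.

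## 1 Introduction

An inductive invariant of a program is a set of states that contains the initial states and is closed under transitions. It proves every safety property in which it is included. A static analyzer looks for such invariants within an abstract domain [4]. The *Monniaux problem* [6] asks whether a given domain contains an inductive invariant that proves a given property.

Ranzato [19] studied this problem for domains with best approximations. He reduced it to a least fixpoint of the best correct approximation (bca) of the program. This fixpoint is found by iteration if the bca is computable and the domain satisfies the ascending chain condition (ACC). He thus obtained decidability and synthesis for constant propagation and for Karr's domain $\mathrm{Aff}$ of affine equalities [13]. The result for $\mathrm{Aff}$ [19, Theorem 4.3] covers affine assignments, nondeterministic assignments and affine equality guards.

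A chain condition also underlies best invariant synthesis by symbolic abstraction [20,23], Hetzl and Zivota's procedure for $\mathrm{Aff}$ with Boolean combinations of affine equalities [11], and the exact analyses of linear congruences over the integers [9,14]. A second method applies to template domains [21]. Their elements have a bounded number of parameters, and inductiveness is expressible in a decidable theory [16]; see also [7]. For richer domains the picture is mixed. Strongest polynomial equality invariants are computable for unguarded affine programs [12]. The Monniaux problem is undecidable for unions of polyhedra and unguarded affine programs [6], and for convex polyhedra and linearly guarded programs [17].

We consider Granger's domain of *rational linear congruences* [10], developed by Bagnara et al. [3] under the name of *grids*. It adds to $\mathrm{Aff}$ constraints such as $x+y\in 1+2\mathbb Z$. Neither method applies to it. The chain $\mathbb Z\subset\frac12\mathbb Z\subset\frac14\mathbb Z\subset\cdots$ violates ACC. A congruence with unknown coefficients combines multiplication with the predicate $\mathbb Z$, and their joint theory is undecidable. Accordingly, the analyses in [3,10] rely on widening. To our knowledge, no algorithm for least grid invariants was known, even for the programs of [19].

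**Main Contributions.** Theorem 5.3 shows that the least inductive grid invariant is computable, and that the Monniaux problem for grids is decidable. It holds for possibly recursive programs with polynomial assignments. Guards and unsafe states may be built by conjunction and disjunction from polynomial disequalities and arbitrary formulae of mixed integer-rational linear arithmetic. This enlarges both the domain and the class of programs of [19, Theorem 4.3]. Synthesis in $\mathrm{Aff}$ and in constant propagation becomes a special case (Corollary 5.4).

The proof has two steps.

1. When all guards are systems of equations and congruences, every infinite iteration diverges at some prime $p$. The divergence has a finite certificate, checkable in the first-order theory of $\mathbb Q_p$. The certificate yields new rational lines that the least invariant must contain (Section 4).
2. Inequalities and disequalities can be replaced, without changing the least invariant, by finitely many affine equality guards. These are discovered during the computation (Section 5).

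The second step also gives a substitute for ACC: least grid invariants stabilize along every increasing sequence of open guards. We use this to compute least invariants in the product of grids with a finite linear template domain, for programs with affine assignments and mixed linear guards (Theorem 6.2).

## 2 Background

### 2.1 Abstract Inductive Invariants

Let $\mathcal A\subseteq\wp(\Sigma)$ be closed under arbitrary intersections, and let $\mu(X)$ be the least element of $\mathcal A$ that includes $X$. Let $\Phi:\wp(\Sigma)\to\wp(\Sigma)$ be a monotonic transformer that accounts for both initial states and transitions. Its bca is $\mu\Phi$, and $\mathrm{lfp}(\mu\Phi)$ is the least $I\in\mathcal A$ with $\Phi(I)\subseteq I$. Thus some inductive invariant in $\mathcal A$ proves $P$ iff $\mathrm{lfp}(\mu\Phi)\subseteq P$. This is the abstract inductive invariant principle [19, Lemma 3.2].

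Operations and inclusions on tuples are componentwise. Polynomials and affine maps have rational coefficients unless stated otherwise.

### 2.2 Decidable Theories

*Mixed linear arithmetic* (MLA) is the first-order language whose atoms are $\lambda=0$, $\lambda<0$ and $\lambda\in\mathbb Z$, for affine forms $\lambda$. We use the following results.

**(T1)** Over $\mathbb R$, MLA has effective quantifier elimination once the floor function is added [24].

Name each floor subterm by a new integer variable. Every MLA formula then becomes an existentially quantified disjunction of systems of affine equations, strict affine inequalities and integrality constraints. Such a system with rational parameters has a rational solution if it has a real one. By the Tarski–Vaught test, $\mathbb Q$ is an elementary substructure of $\mathbb R$ for MLA. The normal form and decidability therefore hold over $\mathbb Q$ as well.

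**(T2)** The first-order theory of the real field is decidable [22]. Every Presburger subset of $\mathbb Z^a$ is effectively a finite union of sets $u_0+\mathbb Nu_1+\dots+\mathbb Nu_s$ [8].

**(T3)** The first-order theory of the field $\mathbb Q_p$, with a predicate for $\mathbb Z_p$, is decidable uniformly in the prime $p$. The elements of $\mathbb Q_p$ that are algebraic over $\mathbb Q$ form an elementary substructure [1,5,18].

### 2.3 Granger's Rational Congruences Domain

An *integer affine combination* is a sum $\sum_i k_ix_i$ with $k_i\in\mathbb Z$ and $\sum_i k_i=1$. A *coset* is a set closed under such combinations. A nonempty coset $X$ is a translate of the group $\mathrm{dir}(X)\triangleq X-X$.

A *grid* in $\mathbb Q^n$ is the solution set of a finite system of equations $\lambda(x)=0$ and congruences $\lambda(x)\in\mathbb Z$, with $\lambda$ affine. We write $\mathrm{Grid}$ for this domain. The following facts are standard consequences of the Hermite and Smith normal forms (see [3,10]).

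- The nonempty grids are the sets $G=g+L+V$, where $L$ is a finitely generated group and $V$ is a subspace. Here $V$ is the largest subspace included in $\mathrm{dir}(G)$. We denote it by $\mathrm{lin}(G)$.
- In suitable computable affine coordinates, a nonempty grid is $\mathbb Z^a\times\mathbb Q^b\times\{0\}^c$.
- Conversions between constraints and generators, intersections and affine preimages are computable, and inclusion is decidable.
- The coset generated by two grids is a computable grid $G\sqcup G'$.

The next two lemmas adapt classical facts on subgroups of Euclidean space and on integer-valued polynomials.

**Lemma 2.1.** *For every subgroup $H$ of $\mathbb Q^d$ there is a subspace $V\subseteq\mathbb Q^d$ such that:*

*(a) for every $\varepsilon>0$, $V$ has a basis of vectors of $H$ of Euclidean norm less than $\varepsilon$;*

*(b) $H=(H\cap V)\oplus L$ for some finitely generated group $L$.*

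*Proof.* Assume $d\ge1$. The spans of the sets $\{h\in H\mid\|h\|<\varepsilon\}$ shrink as $\varepsilon$ decreases. Hence they equal a fixed subspace $V$ for all $\varepsilon\le\varepsilon_0$, for some $\varepsilon_0>0$. This gives (a).

Take a basis $v_1,\dots,v_r\in H$ of $V$ with norms less than $\varepsilon_0/(2d)$. Suppose that $h\in H$ is at distance less than $\varepsilon_0/2$ from the real span of $V$. Then $\|h-\sum_i k_iv_i\|<\varepsilon_0$ for suitable integers $k_i$, so $h\in V$. Therefore the orthogonal projection of $H$ onto $V^\perp$ has kernel $H\cap V$ and a discrete image. A discrete subgroup of $\mathbb R^d$ is free of finite rank. Lifting a basis of the image gives $L$. ∎

If $H$ is closed in $\mathbb Q^d$, then (a) implies $V\subseteq H$, so $H$ is a grid by (b). Thus grids are exactly the closed cosets of $\mathbb Q^d$. In particular, they are closed under arbitrary intersections, and Section 2.1 applies.

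We will use Newton's formula $g(u)=\sum_\alpha\binom u\alpha(\Delta^\alpha g)(0)$ for a polynomial map $g$ in $r$ variables. Here $\alpha$ is a multi-index and $\Delta$ denotes forward differences. It has the following consequence.

**(N)** If $\deg g\le D$, then every $g(u)$ with $u\in\mathbb Z^r$ is an integer affine combination of the values of $g$ on $\{0,\dots,D\}^r$.

**Lemma 2.2.** *If $S$ is a grid and $f$ is a polynomial map, then the coset generated by $f(S)$ is a grid, computable from $S$ and $f$.*

*Proof.* We may assume $S=\mathbb Z^a\times\mathbb Q^b$. Write
$$f(u,y)=\sum_\alpha\tbinom u\alpha f_\alpha(y),\qquad f_\alpha(y)=(\Delta_u^\alpha f)(0,y)=\sum_\beta c_{\alpha\beta}\,y^\beta .$$
We claim that the generated coset is
$$c_{00}+\sum_{\alpha\ne0}\mathbb Zc_{\alpha0}+\sum_{\alpha}\sum_{\beta\ne0}\mathbb Qc_{\alpha\beta}.$$
This grid includes $f(S)$, and $c_{00}=f(0,0)$. Conversely, let $H$ be the group generated by $f(S)-f(S)$. The difference formula gives $c_{\alpha0}\in H$ for $\alpha\neq0$, and $f_\alpha(y)-f_\alpha(0)\in H$ for all $\alpha$ and $y$.

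Fix $\beta\ne0$ and let $D=\deg f$. By interpolation, the coefficient of $y^\beta$ in a polynomial of degree at most $D$ is a fixed rational combination of its values on $\{0,\dots,D\}^b$. Let $N$ be a common denominator of the weights. Applying this to $y\mapsto f_\alpha(y/t)-f_\alpha(0)$ gives $Nt^{-|\beta|}c_{\alpha\beta}\in H$ for every integer $t\ge1$. The numbers $Nt^{-|\beta|}$ generate the additive group $\mathbb Q$, so $\mathbb Qc_{\alpha\beta}\subseteq H$. ∎

## 3 Grid Invariants of Programs

A *guard* is built by $\wedge$ and $\vee$ from MLA formulae and polynomial disequalities $g\neq0$. A program $\mathcal P$ of the class $\mathcal C_{\mathrm{Grid}}$ has a finite set $Q$ of nodes, $n\geq1$ rational variables, and finitely many *rules*
$$\rho:\qquad\varphi(z)\wedge X_{q_1}(\ell_1(z))\wedge\dots\wedge X_{q_k}(\ell_k(z))\ \to\ X_q(f(z)).$$
Here $k\ge0$, the vector $z\in\mathbb Q^d$ is universally quantified, $\varphi$ is a guard, the maps $\ell_j:\mathbb Q^d\to\mathbb Q^n$ are affine, and $f:\mathbb Q^d\to\mathbb Q^n$ is polynomial.

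Rules with $k=0$ specify initial states. Rules with $k=1$ are guarded control flow edges, where extra components of $z$ express nondeterministic choices. Rules with $k\ge2$ express calls to possibly recursive procedures through their input-output summaries. Thus $\mathcal C_{\mathrm{Grid}}$ includes the programs of [19, Section 4].

A tuple $I\in\wp(\mathbb Q^n)^Q$ is *inductive* if all rules hold when each $X_q$ is read as $I_q$. We denote by $G^\star(\mathcal P)$ the least inductive tuple of grids. A *safety property* is a tuple $P$ such that the complement of each $P_q$ is given by a guard. This covers all MLA properties and all systems of polynomial equations.

**Remark 3.1.** The statements in the arXiv version of [19] allow r.e. initial sets and recursive safety sets. If these are inputs given by Turing machines, the problem is undecidable even without transitions. It then includes emptiness of an r.e. set and universality of a recursive set. For this reason we give both by formulae.

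By (T1), after adding variables to $z$ and splitting disjunctions into separate rules, each guard defines a set $R\cap U$ of the following kind. The set $R$ is a grid. The set $U\subseteq\mathbb R^d$ is open, and is defined by strict affine inequalities and one polynomial disequality. We assume this *normal form* from now on. For a tuple $G$ of grids, define the grid
$$S_\rho(G)\triangleq R\cap\bigcap_{j=1}^k\ell_j^{-1}(G_{q_j}).$$
It is computable and monotonic in $G$. The tuple $G$ satisfies $\rho$ iff $f(S_\rho(G)\cap U)\subseteq G_q$.

**Lemma 3.2.** *It is decidable whether a tuple of grids $G$ is inductive for $\mathcal P\in\mathcal C_{\mathrm{Grid}}$, and whether it is included in a safety property.*

*Proof.* Consider the defining constraints of $G$ one at a time. Both problems reduce to finitely many questions of the form
$$\exists z\in S\cap O.\ \ g(z)\neq0\ \wedge\ h(z)\notin\mathbb Z,$$
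where $S$ is a grid, $O$ is an open polyhedron, and $g,h$ are polynomials. A violated equation is absorbed into $g$, and we take $h=1/2$ when no congruence is involved.

We may assume $S=\mathbb Z^a\times\mathbb Q^b$ and $z=(u,y)$. For a fixed $u$, a suitable $y$ exists iff:

1. the fibre $O_u$ is nonempty;
2. $g(u,\cdot)$ is a nonzero polynomial;
3. $h(u,\cdot)$ is not an integer constant.

Necessity is clear. For sufficiency, 1 and 2 give a real open ball in $O_u$ on which $g(u,\cdot)$ does not vanish. If $h(u,\cdot)$ took integer values at all rational points of this ball, continuity would make it an integer constant on the ball, and hence everywhere.

Condition 1 is a Presburger condition on $u$, by Fourier–Motzkin elimination. Condition 2 says that some coefficient of $g(u,\cdot)$ is nonzero. Condition 3 says that some nonconstant monomial of $h(u,\cdot)$ has a nonzero coefficient, or that $h(u,0)\notin\mathbb Z$. This last alternative depends only on $u$ modulo a common denominator of the coefficients of $h$, so it is Presburger.

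It remains to decide whether a polynomial $c(u)$ is nonzero somewhere on a Presburger set. Apply (T2), and note that $c$ vanishes on $u_0+\sum_i\mathbb Nu_i$ iff $c(u_0+\sum_it_iu_i)$ is the zero polynomial in $t$. ∎

Hence the Monniaux problem reduces to computing $G^\star(\mathcal P)$. The following example shows that it is not enough to look for rational directions in which the iterates become arbitrarily fine.

**Example 3.3.** Start from $(1,0)$ and repeat the rotation
$$(x,y):=\big((3x-4y)/5,\ (4x+3y)/5\big).$$
In $\mathbb Q(i)$ this is multiplication by $\zeta=(2+i)/(2-i)$. The powers of $\zeta$ have unbounded denominators, so $\mathrm{lin}(G^\star)\ne0$. This subspace is stable under the rotation, which has no rational eigenvector. Hence $G^\star=\mathbb Q^2$.

On the other hand, all iterates of the bca lie in the ring $\mathbb Z[i][1/(2-i)]$. Its elements are integral at $2+i$ and at all primes not above $5$. It therefore meets each rational line through the origin in a discrete group. ∎

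## 4 Synthesis for Congruential Programs

A rule is *congruential* if $U=\mathbb R^d$. In this section all rules of $\mathcal P$ are congruential. Let $F(G)_q$ be the coset generated by the sets $f(S_\rho(G))$, over the rules $\rho$ with head $X_q$. By Lemma 2.2 it is a computable grid, so $F$ is the bca of $\mathcal P$.

We follow the classical practice of studying a lattice through its $p$-adic completions. A related algorithmic question, without guards or polynomial maps, is whether a finitely generated rational matrix group preserves a lattice (see [2]). We also borrow from [16] the idea of quantifying over the parameters of invariants in a decidable theory, here that of $\mathbb Q_p$.

### 4.1 $p$-adic Models

Write $\mathrm{cl}_p(X)$ for the closure of $X\subseteq\mathbb Q^n$ in $\mathbb Q_p^n$. A *$p$-adic grid* is a set
$$\{x\in\mathbb Q_p^n\mid Ax+a\in\mathbb Z_p^n,\ Bx+b=0\},\qquad A,B\in\mathbb Q_p^{n\times n},\ \ a,b\in\mathbb Q_p^n.$$
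It is closed, and it is empty or a translate of a $\mathbb Z_p$-module.

**Lemma 4.1.** *Let $S$ be a nonempty grid.*

*(a) For any system of equations and congruences defining $S$, the set $\mathrm{cl}_p(S)$ consists of its solutions over $\mathbb Q_p$, with $\mathbb Z$ read as $\mathbb Z_p$.*

*(b) $\mathrm{cl}_p(S)$ is a $p$-adic grid. The direction of any line included in it lies in the $\mathbb Q_p$-span of $\mathrm{lin}(S)$.*

*Proof.* Translating by a point of $S$ makes the system homogeneous, over both fields. Restrict to the rational subspace defined by the equations. The system is now $Az\in\mathbb Z^s$. By the Smith normal form, $A=EJB$, where $E$ is unimodular, $B$ is rational and invertible, and $J$ is diagonal with entries in $\{0,1\}$. In the coordinates $Bz$, the rational solutions are $\mathbb Z^a\times\mathbb Q^b$ and the $p$-adic solutions are $\mathbb Z_p^a\times\mathbb Q_p^b$. Both claims follow. ∎

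A rule $\rho$ is *active* at $G$ if $S_\rho(G)\neq\varnothing$. In that case $R$ and all $G_{q_j}$ are nonempty, and Lemma 4.1(a) gives
$$\mathrm{cl}_p(S_\rho(G))=\{z\in\mathrm{cl}_p(R)\mid\ell_j(z)\in\mathrm{cl}_p(G_{q_j})\text{ for all }j\}.\tag{1}$$
This can fail for inactive rules, so the next definition ignores them.

A *$p$-model of $G$* is a tuple $M\supseteq G$ of $p$-adic grids such that, for every rule active at $G$,
$$\forall z\in\mathrm{cl}_p(R).\quad\bigwedge_j\ell_j(z)\in M_{q_j}\ \Rightarrow\ f(z)\in M_q .$$
A vector $e\in\mathbb Q_p^n$ is *$p$-forced at $(G,q)$* if $G_q\ne\varnothing$ and $M_q+\mathbb Q_pe\subseteq M_q$ for every $p$-model $M$ of $G$. A $p$-adic grid has a fixed number of parameters. Hence being $p$-forced is expressed by a first-order formula over $\mathbb Q_p$, with rational coefficients, computable from $\mathcal P$, $G$ and $q$.

### 4.2 Certificates of Divergence

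A *certificate* is a tuple $(p,q,m,w_0,\dots,w_{r-1})$, where $p$ is a prime, $q\in Q$, $m$ is an irreducible polynomial over $\mathbb Q$ of degree $r$, and $w_j\in\mathbb Q^n$. It is *valid at $G$* if $m$ has a root $\theta\in\mathbb Q_p$ such that $\sum_j\theta^jw_j$ is $p$-forced at $(G,q)$.

Certificates can be effectively enumerated, and validity is decidable by (T3). Validity persists when $G$ grows, because a $p$-model of a larger tuple is also a $p$-model of $G$.

**Lemma 4.2 (Soundness of Certificates).** *Let $G\subseteq G'$ be tuples of grids, with $G'$ inductive. If $(p,q,m,w_0,\dots,w_{r-1})$ is valid at $G$, then every $w_j$ belongs to $\mathrm{lin}(G'_q)$.*

*Proof.* A rule active at $G$ is active at $G'$. By (1) for $G'$ and the $p$-adic continuity of $f$, the tuple $\mathrm{cl}_p(G')$ is a $p$-model of $G$. By Lemma 4.1(b), $\sum_j\theta^jw_j$ lies in the $\mathbb Q_p$-span of $\mathrm{lin}(G'_q)$.

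Let $\lambda$ be a rational linear form that vanishes on $\mathrm{lin}(G'_q)$. Then $\sum_j\theta^j\lambda(w_j)=0$. Since $\theta$ has degree $r$ over $\mathbb Q$, every $\lambda(w_j)$ is zero. As $\lambda$ was arbitrary, the claim follows. ∎

**Lemma 4.3 (Existence of Certificates).** *Let $G^0\subsetneq G^1\subsetneq\cdots$ be an infinite chain with $G^{i+1}=G^i\sqcup F(G^i)$. Then, for some $i$, there is a certificate $(p,q,m,w_0,\dots,w_{r-1})$ valid at $G^i$ such that some $w_j$ lies outside $\mathrm{lin}(G^k_q)$ for all $k\ge i$.*

*Proof.* The set of active rules and the set of nonempty components change only finitely often. So do the affine hulls and the spaces $\mathrm{lin}$ of the components. Drop an initial segment so that all these are constant.

For each nonempty component choose affine coordinates in which $G^0_q=\mathbb Z^a\times\mathbb Q^b\times\{0\}^c$, with $a,b,c$ depending on $q$. Then
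$$G^i_q=L^i_q\times\mathbb Q^b\times\{0\}^c$$
for finitely generated groups $\mathbb Z^a\subseteq L_q^i\subseteq\mathbb Q^a$. Put $L_q\triangleq\bigcup_iL_q^i$. Let $N$ be a common denominator for all the groups $L^1_q$.

*Step 1: every $p$-model $M$ of $G^0$ includes every $G^i$.* Suppose $G^i\subseteq M$. Each rule is either active at $G^0$ or has $S_\rho(G^i)=\varnothing$. In both cases $f(S_\rho(G^i))\subseteq M_q$. Now $M_q\cap\mathbb Q^n$ is a coset, and $G^{i+1}_q$ is the coset generated by these images and $G_q^i$. Hence $G^{i+1}\subseteq M$.

*Step 2: only primes dividing $N$ occur in the denominators of the groups $L_q$.* If $p\nmid N$, then $\mathrm{cl}_p(G^1)=\mathrm{cl}_p(G^0)$. For an active rule, continuity gives
$$f\big(\mathrm{cl}_p(S_\rho(G^0))\big)\subseteq\mathrm{cl}_p(G^1_q)=\mathrm{cl}_p(G^0_q).$$
By (1), $\mathrm{cl}_p(G^0)$ is a $p$-model of $G^0$. Step 1 yields $L_q\subseteq\mathbb Z_p^a$.

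*Step 3: some new direction is forced.* Suppose that every $L_q$ is $p$-adically bounded for every $p\mid N$. By Step 2, all the $L_q$ then have a common denominator $N'$. The groups $(\frac1{N'}\mathbb Z^a)/\mathbb Z^a$ are finite, so the chain cannot be strictly increasing.

Hence there are $p$, $q$ and vectors $x_k\in L_q$ whose $p$-adic maximum norms are $p^{s_k}$, with $s_k\to\infty$. The vectors $p^{s_k}x_k$ have norm $1$. By compactness, we may assume that they converge to some $x\neq0$. Put $e\triangleq(x,0,0)$.

Let $M$ be any $p$-model of $G^0$. In our coordinates $0\in M_q$, so $M_q$ is a closed $\mathbb Z_p$-module. It contains every $(x_k,0,0)$ by Step 1. For each $t\in\mathbb Q_p$ we have $tp^{s_k}\in\mathbb Z_p$ for large $k$, and therefore
$$te=\lim_k\,tp^{s_k}(x_k,0,0)\in M_q .$$
Thus $e$ is $p$-forced at $(G^0,q)$ and lies outside the $\mathbb Q_p$-span of $\mathrm{lin}(G^0_q)$.

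*Step 4: the direction can be chosen algebraic.* The existence of a vector with these two properties is a first-order sentence with rational coefficients. By (T3), it has a witness $e'$ whose coordinates are algebraic over $\mathbb Q$. Let $\theta\in\mathbb Q_p$ be a primitive element of the field they generate, with minimal polynomial $m$ of degree $r$. Writing $e'=\sum_{j<r}\theta^jw_j$ with rational $w_j$ gives a certificate valid at $G^0$. Some $w_j$ lies outside $\mathrm{lin}(G^0_q)$, which equals $\mathrm{lin}(G^k_q)$ for all $k$. ∎

These lemmas lead to the following procedure.

**Algorithm 1: $\mathrm{CInv}(\mathcal P)$.**

```
G := (∅, ..., ∅)
for t = 1, 2, ... do
    if F(G) ⊆ G then return G
    G := G ⊔ F(G)
    for each (p, q, m, w_0, ..., w_{r-1}) among the first t certificates do
        if it is valid at G then G_q := G_q + ℚw_0 + ... + ℚw_{r-1}
```

**Proposition 4.4.** *For every congruential program $\mathcal P$, $\mathrm{CInv}(\mathcal P)$ terminates and returns $G^\star(\mathcal P)$.*

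*Proof.* By monotonicity of $F$ and Lemma 4.2, $G\subseteq G^\star(\mathcal P)$ holds throughout. A returned tuple is inductive, so it equals $G^\star(\mathcal P)$.

Suppose that the run is infinite. A certificate that changes $G_q$ increases $\dim\mathrm{lin}(G_q)$, which happens at most $n|Q|$ times in total. After the last such change, the successive values of $G$ form a chain as in Lemma 4.3. The certificate given by that lemma stays valid and is eventually examined. It then changes $G$, a contradiction. ∎

## 5 Synthesis for Guarded Programs

We now remove the open sets $U$ from the rules. We compute least invariants for a growing sequence of congruential programs, always staying below $G^\star(\mathcal P)$. This outer scheme is in the spirit of max-strategy iteration [7]. Here, however, there are infinitely many candidate programs, so termination needs a separate argument. In Lemmas 5.1 and 5.2, $U$ may be any open subset of $\mathbb R^d$.

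### 5.1 Cells

Let $\rho$ be a rule whose map $f$ has degree $D$, with $D=0$ for constant maps. A *cell of $\rho$ at $G$* is a tuple $c=(h;v_1,\dots,v_r)$, with $r\geq0$, such that $h\in S_\rho(G)$, every $v_i\in\mathrm{dir}(S_\rho(G))$, and the compact real set
$$K_c\triangleq\Big\{h+\sum_it_iv_i\ \Big|\ 0\le t_i\le D+1\Big\}$$
is included in $U$. A cell at $G$ is also a cell at every larger tuple. For rules of $\mathcal C_{\mathrm{Grid}}$, being a cell is decidable by (T2).

The *derived rule* $\rho[c]$ is the congruential rule obtained from $\rho$ by replacing $R$ with $R\cap(h+\sum_i\mathbb Qv_i)$ and dropping $U$. It may allow transitions that $\rho$ forbids. The next lemma shows that this does not enlarge the least invariant.

**Lemma 5.1 (Soundness of Cells).** *If $c$ is a cell of $\rho$ at $G$ and $G$ satisfies $\rho$, then $G$ satisfies $\rho[c]$.*

*Proof.* Let $z=h+\sum_it_iv_i\in S_\rho(G)$, with $t_i\in\mathbb Q$. Put $z_0\triangleq z-\sum_i\lfloor t_i\rfloor v_i$. For $u\in\{0,\dots,D\}^r$, the point $z_0+\sum_iu_iv_i$ lies in $S_\rho(G)\cap K_c$, so $f$ maps it into $G_q$. Apply (N) to $u\mapsto f(z_0+\sum_iu_iv_i)$. It shows that $f(z)$ is an integer affine combination of these images. Hence $f(z)\in G_q$. ∎

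**Lemma 5.2 (Finitely Many Cells Suffice).** *Let $\rho$ be a rule and let $G^0\subseteq G^1\subseteq\cdots$ be any chain of tuples of grids. There are an index $i_0$ and a finite set $C$ of cells of $\rho$ at $G^{i_0}$ with the following property. For all $i\ge i_0$, if $G^i$ satisfies $\rho[c]$ for every $c\in C$, then $G^i$ satisfies $\rho$.*

*Proof.* Put $S^i\triangleq S_\rho(G^i)$ and $S\triangleq\bigcup_iS^i$. If $S\cap U=\varnothing$, take $C=\varnothing$. Otherwise $S=h+H$, where $H$ is the union of the groups $\mathrm{dir}(S^i)$ over the nonempty $S^i$. Decompose $H=(H\cap V)\oplus L$ by Lemma 2.1, and define
$$E\triangleq\{l\in L\mid(h+l+V)\cap S\cap U\ne\varnothing\}.$$

For $l\in L$, let $f_l:V\to\mathbb Q^n$ be the polynomial map $f_l(v)\triangleq f(h+l+v)$. Let $l_1,\dots,l_s$ generate $L$. Expanding $f$ gives finitely many polynomial maps $g_\alpha$ on $V$ such that
$$f_{k_1l_1+\dots+k_sl_s}=\sum_\alpha k^\alpha g_\alpha\qquad\text{for all }k\in\mathbb Z^s .$$
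So all the maps $f_l$ lie in one finitely generated abelian group. The subgroups of such a group satisfy ACC. Hence there is a finite $E_0\subseteq E$ such that every $f_l$ with $l\in E$ is an integer affine combination of the maps $f_{l'}$ with $l'\in E_0$.

For each $l'\in E_0$, choose $h_{l'}\in(h+l'+V)\cap S\cap U$. Since $U$ is open, Lemma 2.1(a) gives a basis $v_1,\dots,v_r\in H$ of $V$ so short that each $c_{l'}\triangleq(h_{l'};v_1,\dots,v_r)$ has $K_{c_{l'}}\subseteq U$. Choose $i_0$ such that $S^{i_0}$ contains $h$ and all $h_{l'}$, and $\mathrm{dir}(S^{i_0})$ contains $l_1,\dots,l_s,v_1,\dots,v_r$. Then $C\triangleq\{c_{l'}\mid l'\in E_0\}$ consists of cells at $G^{i_0}$.

Let $i\ge i_0$, suppose that $G^i$ satisfies the derived rules, and take $z\in S^i\cap U$. Write $z=h+l+v$ with $l\in E$ and $v\in H\cap V$. For every $l'\in E_0$,
$$h+l'+v=z+(l'-l)\in S^i\cap(h_{l'}+V).$$
The rule $\rho[c_{l'}]$ therefore gives $f_{l'}(v)\in G^i_q$. Since $f(z)=f_l(v)$ is an integer affine combination of these values, $f(z)\in G^i_q$. ∎

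### 5.2 The Synthesis Algorithm

Fix an effective enumeration of the pairs $(\rho,c)$, where $\rho$ is a rule of $\mathcal P$ and $c$ is a nonempty finite tuple of rational vectors of the appropriate dimension.

**Algorithm 2: $\mathrm{GInv}(\mathcal P)$.**

```
𝒟 := the program with no rules
for t = 1, 2, ... do
    G := CInv(𝒟)
    if G is inductive for 𝒫 then return G
    for each (ρ, c) among the first t pairs do
        if c is a cell of ρ at G then add ρ[c] to 𝒟
```

**Theorem 5.3 (Decidability and Synthesis of Inductive Invariants in Grid).** *For every $\mathcal P\in\mathcal C_{\mathrm{Grid}}$, $\mathrm{GInv}(\mathcal P)$ terminates and returns the least inductive invariant of $\mathcal P$ in $\mathrm{Grid}$. The Monniaux problem on $\mathrm{Grid}$ is decidable for programs in $\mathcal C_{\mathrm{Grid}}$ and properties whose complements are given by guards.*

*Proof.* Every step is effective by Lemma 3.2, Proposition 4.4 and (T2).

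We show by induction that $G^\star(\mathcal P)$ satisfies all rules of $\mathcal D$. If it does so at the start of a round, then the tuple $G$ of that round is included in $G^\star(\mathcal P)$. Each cell found is then a cell at $G^\star(\mathcal P)$, and Lemma 5.1 applies to the rule added. Thus $G\subseteq G^\star(\mathcal P)$ always holds, and a returned tuple equals $G^\star(\mathcal P)$.

Suppose that the run is infinite. Since $\mathcal D$ grows, the values of $G$ form an ascending chain. Apply Lemma 5.2 to this chain and each rule of $\mathcal P$. The resulting cells are finite in number and remain cells from some round onwards. Their derived rules are therefore all eventually added to $\mathcal D$. In all sufficiently late rounds $G$ satisfies these rules, and so is inductive for $\mathcal P$. This is a contradiction.

Finally, a grid invariant proving $P$ exists iff $G^\star(\mathcal P)\subseteq P$. This is decidable by Lemma 3.2. ∎

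The two numerical domains of [19] are obtained by adding rules. Let $\mathrm{Const}$ consist of $\varnothing$ and the products whose factors are singletons or $\mathbb Q$.

**Corollary 5.4.** *For the programs and properties of Theorem 5.3, least inductive invariants in $\mathrm{Aff}$ and in $\mathrm{Const}$ are computable, and the Monniaux problem on each domain is decidable.*

*Proof.* At every node add $X_q(x)\wedge X_q(y)\to X_q((x+y)/2)$. A grid satisfies this rule iff it is empty or an affine subspace. So the grid invariants of the new program are exactly the $\mathrm{Aff}$ invariants of the original one.

For $\mathrm{Const}$, also add for each $i$ the rule with the same premises whose head is $x$ with its $i$-th component replaced by $y_i$. An affine subspace satisfies these rules iff it is the product of its coordinate projections. ∎

Integer programs are covered by conjoining $z\in\mathbb Z^d$ to the guards. If $f$ and the $\ell_j$ have integer coefficients, then $I$ is inductive iff $I\cap\mathbb Z^n$ is. It therefore suffices to intersect the computed invariant with $\mathbb Z^n$.

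**Example 5.5.** Consider the program
$$\begin{aligned}
&\to X(1,0),\\
x>0\wedge X(x,y)&\to X(x/2,\ y+x/2),\\
x\in\mathbb Z\wedge X(x,y)&\to X(x,\ y+x^2+x).
\end{aligned}$$
It reaches $(1,2)$ and all points $(2^{-k},1-2^{-k})$. Its least $\mathrm{Aff}$ invariant is $\mathbb Q^2$. Its least grid invariant is $x+y\in1+2\mathbb Z$, which proves $x+y\ne0$. No finite iterate of the bca attains this invariant, since each iterate has bounded denominators.

Once $G$ contains $(1,0)$ and $(\frac12,\frac12)$, the tuple $\big((1,0);(\frac12,-\frac12)\big)$ is a cell of the second rule. Its derived rule replaces $x>0$ with $x+y=1$. This makes the vector $(1,-1)$ $2$-forced, and $\mathrm{CInv}$ obtains the whole line. ∎

**Relationship with Completeness.** Theorem 5.3 does not rely on fixpoint completeness in the sense of [19, Section 3.2]. Indeed, $\mathcal C_{\mathrm{Grid}}$ contains two-counter machines. The least grid that includes the *reachable* values at a node is thus not computable, since its emptiness at the halting node would decide halting. For some programs it must therefore be strictly smaller than the corresponding component of $G^\star(\mathcal P)$.

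## 6 Grids with Template Bounds

Although $\mathrm{Grid}$ fails ACC, the lemmas on cells give a chain condition for least invariants.

**Lemma 6.1.** *Let $\mathcal P_0,\mathcal P_1,\dots$ be programs that differ only in the open sets of their rules, with $U_{\rho,0}\subseteq U_{\rho,1}\subseteq\cdots$ for each rule $\rho$. Then the ascending chain $G^i\triangleq G^\star(\mathcal P_i)$ is eventually constant.*

*Proof.* Apply Lemma 5.2 to the chain $(G^i)$ and to each rule, equipped with the open set $U_\rho\triangleq\bigcup_iU_{\rho,i}$. For each of the finitely many resulting cells, $K_c$ is compact, so $K_c\subseteq U_{\rho,i}$ for large $i$. For large $i$ they are thus cells at $G^i$ of the rules of $\mathcal P_i$. By Lemma 5.1, $G^i$ satisfies their derived rules. By Lemma 5.2, it then satisfies the rules with open sets $U_\rho$. Hence $G^i$ is inductive for every $\mathcal P_j$, and $G^j\subseteq G^i$ for all $j$. ∎

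Let $T$ be a finite set of linear forms on $\mathbb Q^n$, called a *template* [21]. Intervals and octagons arise from particular choices of $T$. For a *bound vector* $b\in(\mathbb Q\cup\{\pm\infty\})^{Q\times T}$, define
$$B(b)_q\triangleq\{x\mid\lambda(x)\le b_{q,\lambda}\text{ for all }\lambda\in T\}.$$
The product domain $\mathrm{Grid}_T$ consists of the tuples $G\cap B(b)$, ordered by inclusion. A program is *mixed linear* if its guards are MLA formulae and its maps $f$ are affine.

**Theorem 6.2 (Decidability and Synthesis of Inductive Invariants in $\mathrm{Grid}_T$).** *Given a finite template $T$ and a mixed linear program $\mathcal P$, a least inductive invariant of $\mathcal P$ in $\mathrm{Grid}_T$ exists and is computable. The Monniaux problem on $\mathrm{Grid}_T$ is decidable for mixed linear programs and properties whose complements are given by guards.*

*Proof.* We first recall the argument of [16] for templates alone, applied here to MLA. Interpret a mixed linear program over $\mathbb R$, with extended real bounds. The set of vectors $b$ for which $B(b)$ is inductive contains $(+\infty,\dots,+\infty)$ and is closed under componentwise infima. So it has a least element. With infinite entries encoded by flags, being this least element is expressed by an MLA formula. By (T1), its unique solution is rational and satisfies the same formula over $\mathbb Q$. It can be found by enumeration.

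For a tuple $Y$ of MLA-definable sets, let $\mathcal P[Y]$ be obtained by conjoining $\bigwedge_j\ell_j(z)\in Y_{q_j}$ to the guard of each rule. Then $G\cap B(b)$ is inductive for $\mathcal P$ iff
$$G\text{ is inductive for }\mathcal P[B(b)]\quad\text{and}\quad B(b)\text{ is inductive for }\mathcal P[G].\tag{2}$$
Starting from $G^0\triangleq(\varnothing,\dots,\varnothing)$, compute
$$b^i\triangleq\text{the least }b\text{ such that }B(b)\text{ is inductive for }\mathcal P[G^i],\qquad G^{i+1}\triangleq G^\star(\mathcal P[B(b^i)]).$$
The second step is effective by Theorem 5.3. Both sequences ascend, by monotonicity. If $G\cap B(b)$ is inductive, then (2) and induction give $G^i\subseteq G$ and $b^i\le b$ for all $i$. If $G^{i+1}=G^i$, then $G^i\cap B(b^i)$ is inductive by (2), and so it is the least invariant.

It remains to show that $G^{i+1}=G^i$ for some $i$. After dropping an initial segment, each entry of $b^i$ either is constant or increases infinitely often. Call entries of the second kind *moving*. Add to the guards of $\mathcal P$ only the constraints of the constant entries, and put this fixed program in normal form. Obtain $\mathcal P_i$ by intersecting the open set of each rule with the *strict* constraints
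$$\lambda(\ell_j(z))<b^i_{q_j,\lambda}$$
for all $j$ and $\lambda$ such that the entry $(q_j,\lambda)$ is moving. By Lemma 6.1, the sequence $G^\star(\mathcal P_i)$ is eventually constant.

For every $i$ there is $i'>i$ at which all moving entries are strictly larger. Comparing guards gives
$$G^\star(\mathcal P_i)\subseteq G^{i+1}\subseteq G^\star(\mathcal P_{i'}).$$
Hence $(G^i)$ is eventually constant too.

Finally, inclusion of $G^i\cap B(b^i)$ in a safety property is decidable by Lemma 3.2, after conjoining the bounds to the guards that define the unsafe states. ∎

**Remark 6.3.** The undecidability of Hilbert's tenth problem [15] shows that the restrictions on polynomials cannot simply be dropped. Let $g\in\mathbb Z[z_1,\dots,z_d]$.

- The rule $z\in\mathbb Z^d\wedge g(z)=0\to X(0)$ has a grid invariant proving $P=\varnothing$ iff $g$ has no integer zero. The same holds with $g(z)^2<1$ in place of $g(z)=0$. So Theorem 5.3 fails if guards may contain one arbitrary polynomial equation or strict inequality.
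- The rule $z\in\mathbb Z^d\to X(g(z)^2)$ has an invariant in $\mathrm{Grid}_{\{-x\}}$ proving $x\ge1$ iff $g$ has no integer zero. So Theorem 6.2 fails if one arbitrary polynomial assignment is allowed.

## 7 Future Work

Our termination proofs use compactness and finite generation, and we have not derived a complexity bound from them. A natural next step is to bound the size of $G^\star(\mathcal P)$. For affine assignments, one would also like to replace the general decision procedure for $\mathbb Q_p$ with $p$-adic linear algebra.

We leave open two extensions. The first is to assignments that divide by a variable, for which the interpolation arguments of Lemmas 2.2 and 5.1 no longer apply. The second is to invariants that are unions of a bounded number of grids, where a least invariant need not exist.
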